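\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Exact Sparsity of Hierarchical Gamma Tensor Processes:\\ Rate, Failure Probability and Sample-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how sparse the tensors sampled from hierarchical Gamma processes are. Tillinghast, Wang and Zhe showed that the proportion of present entries tends to zero as the size parameter $\alpha$ grows. Later work gave non-matching bounds for the single-level process. For a $K$-mode tensor, we prove that the proportion is almost surely asymptotic to an explicit constant times $(\log\log\alpha)^{-K}$. We also give a central limit theorem and a law of the iterated logarithm, for hierarchies of any depth. We then find the exact exponent of the probability that the proportion exceeds any level of larger order. The exponent has a phase transition between creating a dense block and emptying one mode. Finally, for the hierarchical Dirichlet process model used on finite data, we give a necessary and sufficient condition on the sample size for sparsity.
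\end{abstract}

\section{Introduction}
Multiway data usually record only a small part of the possible interactions among their participants. A prior for such data should therefore produce tensors in which the proportion of present entries, the \emph{sparsity ratio}, decreases with the size. Following the sparse graphs of \citet{CF}, \citet{TZ} built such a prior from Gamma processes ($\Gamma$Ps). \citet{TWZ} added a second level of $\Gamma$Ps, so that each node can carry any number of location and sociability factors. Their main theoretical result (Lemma 3.2 there) is that the sparsity ratio converges to zero almost surely.

However, this guarantee leaves three questions open. It gives no rate. It does not say how likely a dense tensor is. It also concerns a Poisson random measure, whereas the fitted model draws a prescribed number of entries from hierarchical Dirichlet processes (HDPs). The strongest quantitative tensor result we know, due to \citet{Wang}, covers only single-level $\Gamma$Ps. Its two bounds differ by more than any power of $\log\alpha$, and it holds outside an event of polynomially small probability.

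We answer all three questions. First, we represent the hierarchy by one Poisson process of weight vectors per mode, which yields the exact rate, constant and fluctuations (Theorem~\ref{thm:rate}). This closes the gap for the single-level process and shows that each further level costs one more logarithm. Next, we determine the upper tail of the ratio at every level of larger order than its typical value (Theorem~\ref{thm:tail}). This is our main result. The difficulty is that the numerator and the denominator can deviate together, and that the node counts of different modes are dependent. We handle both by conditioning on the nodes of large weight. Finally, we find the limit of the ratio in the HDP model under every joint scaling of the sample size and $\alpha$ (Theorem~\ref{thm:finite}).

\section{Background}
\noindent\textbf{Notation and Settings.} We fix the number of modes $K\ge2$, the number of location factors $R_1\ge 1$ and the number of sociability factors $R=R_2\ge1$. We write $t=\alpha^{R_1}$ for the volume of $[0,\alpha]^{R_1}$. Let $g(x)=\log(1+x)$, and let $g_h$ be its $h$-fold iterate, with $g_0(x)=x$. For $v\in\mathbb R_+^R$, let $|v|=\sum_r v_r$, and let $\one=(1,\ldots,1)$. A Gamma process $\Gamma\mathrm P(\mu)$ assigns independent masses to disjoint sets, and the mass of a set $B$ is Gamma distributed with shape $\mu(B)$ and scale one.

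\medskip
\noindent\textbf{Sparse Tensor Models.} We allow any depth $h\ge1$. Let $L_k^{(0)}$ be Lebesgue measure on $\mathbb R_+^{R_1}$. Independently in each mode $k$, sample
\[
L_k^{(i)}\sim\Gamma\mathrm P(L_k^{(i-1)})\quad(1\le i\le h-1),\qquad W_{k,r}\sim\Gamma\mathrm P(L_k^{(h-1)})\quad(1\le r\le R),
\]
where the $W_{k,r}$ are conditionally independent. Then sample a Poisson random measure (PRM),
\begin{equation}\label{eq:model}
T\sim\mathrm{PRM}(A),\qquad A=\sum\nolimits_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}.
\end{equation}
The tensor with parameter $\alpha$ is obtained by restricting every mode to $[0,\alpha]^{R_1}$. The case $h=2$ is the Sparse Tensor-variate Process (STP) of \citet{TWZ}. The case $h=1$ is the process of \citet{TZ} and \citet{Wang}.

The distinct points of $T$ are the \emph{present entries}, and $N^\alpha$ is their number. A node is \emph{active} if it belongs to a present entry, and $D_k^\alpha$ is the number of active nodes in mode $k$. The sparsity ratio is
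\[
\rho^\alpha=N^\alpha\Big/\prod\nolimits_{k=1}^K D_k^\alpha ,
\]
with $\rho^\alpha=0$ for the empty tensor.

\medskip
\noindent\textbf{Known Guarantees.} For $h=2$, \citet{TWZ} state that $\rho^\alpha\to0$ a.s. For $h=R_1=1$, \citet[Lemma 3.2]{Wang} show that, for large $\alpha$ and with probability at least $1-(C\alpha)^{-K}$,
\begin{equation}\label{eq:wang}
\frac{e^{-1.03(2K)^{1/K}K(\log\alpha)^{1/K}}}{2K\log\alpha}\left[\frac{1.82}{(K-1)\log(1.01\alpha)}\right]^K\le\rho^\alpha\le\left[\frac{2.11}{(K-1)\log(0.99\alpha)}\right]^K .
\end{equation}

\section{Sparsity of the Model}
\subsection{Exact Rate of the Sparse Tensor-Variate Process}
Each node has a weight vector $v\in\mathbb R_+^R$, which lists its masses under $W_{k,1},\ldots,W_{k,R}$. By Lemma~\ref{lem:rep}, the weight vectors of one mode form a Poisson process with intensity $t\nu$, where $\nu$ is the measure on $\mathbb R_+^R\setminus\{0\}$ determined by
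\begin{equation}\label{eq:psi}
\psi(s):=\int(1-e^{-s\cdot v})\,\nu(dv)=g_{h-1}\Big(\sum\nolimits_{r=1}^R g(s_r)\Big),\qquad s\in\mathbb R_+^R.
\end{equation}
For the STP, $\nu$ has the density $\int_0^\infty w^{-1}e^{-w}\prod_r\big(v_r^{w-1}e^{-v_r}/\Gamma(w)\big)\,dw$. An entry whose nodes have weights $v^1,\ldots,v^K$ is present with probability
\[
p(v^1,\ldots,v^K)=1-\exp\Big(-\sum\nolimits_r\prod\nolimits_k v^k_r\Big).
\]
We define
\[
\ell=\psi(t^{K-1}\one),\qquad f(v)=\int p(v,\cdot)\,d\nu^{\otimes(K-1)},\qquad c=\int f\,d\nu,\qquad\sigma^2=K\int f^2\,d\nu .
\]
The constants $c$ and $\sigma$ are positive and finite, and depend only on $K$, $R$ and $h$.

\begin{theorem}\label{thm:rate}
Let $h\ge1$ and $\alpha\to\infty$. Almost surely, $N^\alpha/t^K\to c$, $D_k^\alpha/(t\ell)\to1$ and $\ell^K\rho^\alpha\to c$. Moreover, $\sqrt t\,(\ell^K\rho^\alpha-c)$ converges in distribution to $\mathcal N(0,\sigma^2)$, and for either sign,
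\[
\limsup_{\alpha\to\infty}\ \pm\sqrt{\frac{t}{2\log\log t}}\,\big(\ell^K\rho^\alpha-c\big)=\sigma\quad a.s.
\]
\end{theorem}
All proofs are in the Appendix. For $h=R_1=1$, the theorem replaces \eqref{eq:wang} by $\rho^\alpha\sim c\,[R(K-1)\log\alpha]^{-K}$. For the STP, $\ell=\log\big(1+R_2\log(1+\alpha^{R_1(K-1)})\big)$, and so
\[
\rho^\alpha\sim\frac{c}{(\log\log\alpha)^K}\quad a.s.
\]
In particular, the upper bound in \eqref{eq:wang} does not extend to the hierarchical model.

This also corrects a step of \citet{TWZ}. Take $R_1=R_2=1$, and let $S$ be the product of the total masses of the other modes. Step 1 of their proof gives $\alpha\log(1+S)$ as the conditional mean of $D_k^\alpha$. That expression counts the jumps of the second-level $\Gamma$P separately. Its base measure is atomic, so many jumps belong to the same node, and the correct mean is $\alpha\log(1+\log(1+S))$. Their conclusion remains true by Theorem~\ref{thm:rate}.

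\subsection{Probability of Sampling a Dense Tensor}
We now ask how likely the guarantee is to fail. Define
\[
J(\gamma)=\min\{1,\ K(1-e^{-\gamma})\}.
\]
\begin{theorem}\label{thm:tail}
Let $h\ge2$, or let $h=R=1$. Let $\eps=\eps(\alpha)\in(0,1]$ satisfy $\eps\ell^K\to\infty$.
\begin{enumerate}
\item[(a)] With $\gamma=\eps^{1/K}\log(\eps^{1/K}\ell)$, we have
\[
\log\PP(\rho^\alpha\ge\eps)=-(1+o(1))\,t\,\ell\,J(\gamma).
\]
\item[(b)] If $h\ge2$ and $\eps$ is fixed, then $\PP(\rho^\alpha\ge\eps)=\exp(-t\ell+o(t))$. Conditionally on $\rho^\alpha\ge\eps$, with probability tending to one, some mode has at most $\eps^{-3/K}t/\ell^2$ active nodes.
\end{enumerate}
\end{theorem}
For the STP, part (b) says that for every fixed $\eps\in(0,1]$,
\[
\PP(\rho^\alpha\ge\eps)=\left(\frac{1+o(1)}{R_1R_2(K-1)\log\alpha}\right)^{\alpha^{R_1}} .
\]
The two terms of $J$ come from two ways of raising the ratio. One can add a block of large-weight nodes and thin out the small-weight nodes in all modes, at cost $K(1-e^{-\gamma})$. One can instead empty a single mode almost completely, at cost $1$. The second way becomes cheaper at $\gamma=\log\frac K{K-1}$, that is, at $\eps\sim\big(\log\frac K{K-1}\big/\log\ell\big)^K$. The slope of $J$ jumps there from $K-1$ to $0$.

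\subsection{Projection on Finite Data}
For inference, \citet{TWZ} normalize the Gamma processes. Let $H^k_r$ be the restriction of $W_{k,r}$ to $[0,\alpha]^{R_1}$, divided by its total mass. For $h=2$, these measures form an HDP in each mode. Given them, draw $n$ entry indices independently from
\[
\widehat A=\frac1R\sum\nolimits_{r=1}^R H^1_r\times\cdots\times H^K_r .
\]
Let $\widehat\rho_n$ be the sparsity ratio of the resulting tensor. The process \eqref{eq:model} has about $Rt^K$ points, so its guarantee concerns one scaling of $n$ only. The next result covers all scalings.

\begin{theorem}\label{thm:finite}
Let $h\ge2$, and let $\alpha=\alpha_n\ge1$ be arbitrary. As $n\to\infty$,
\[
\widehat\rho_n-\left(\frac{g_h(n/t^K)}{g_h(n)}\right)^K\longrightarrow0\quad\text{in probability.}
\]
In particular, for $h=2$, we have $\widehat\rho_n\to0$ in probability if and only if $t\to\infty$ and $n\le t^K\exp\big((\log t)^{o(1)}\big)$.
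\end{theorem}
For example, let $h=2$. If $n\sim t^K\exp((\log t)^\beta)$ with $0<\beta\le1$, the ratio tends to $\beta^K$. If $\alpha$ is fixed, it tends to one. Hence the HDP model is asymptotically sparse only if $\alpha^{R_1}$ is at least $n^{1/K-o(1)}$.

\section{Related Work}
The closest tensor results are those of \citet{TZ}, \citet{TWZ} and \citet{Wang}, which we described above. For graphs, \citet{CF} introduced the construction from completely random measures and counted nodes by conditioning on a total mass. We use the same idea. \citet{TMC} extended their model to vector weights. \citet{CPR} proved strong laws for the node and edge counts of graphex processes, including slowly varying regimes, and central limit theorems for node and subgraph counts. The strong law and central limit theorem in Theorem~\ref{thm:rate} are $K$-mode counterparts of their results. Our expansion of the entry count is the decomposition of \citet{Hoe}. For Poisson $U$-statistics, \citet{BG} prove concentration inequalities, and \citet{AK} prove exponential inequalities and laws of the iterated logarithm. Such results concern the numerator of the ratio, whereas the exponent in Theorem~\ref{thm:tail} also depends on the denominator. The competition between two mechanisms resembles that between cliques and hubs in upper tails of subgraph counts \citep{LZ}.

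The composition of Laplace exponents in \eqref{eq:psi} is a form of subordination, and \citet{CD} established it for general two-level hierarchies. It is also known that an HDP with fixed parameters produces of order $\log\log n$ clusters; see \citet{BCR} and \citet{FFP} for limit theorems in hierarchical species sampling models. Our finite-data model is edge exchangeable. \citet{Jan} studied such graphs after merging repeated edges, for a fixed sampling distribution, and showed that they can range from extremely sparse to essentially complete. We borrow the Poissonization used there. In Theorem~\ref{thm:finite} the sampling distribution varies with $n$, which allows us to locate the transition.

\section{Conclusion}
We have strengthened the sparsity guarantee of the hierarchical Gamma tensor process to an exact rate, an exact failure exponent and a sharp sample-size threshold. Sharing nodes through a hierarchy preserves sparsity, but slows its rate from $(\log\alpha)^{-K}$ to $(\log\log\alpha)^{-K}$. Our tail result does not cover deviations by a bounded factor, or the single-level process with $R>1$.

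\appendix
\section*{Appendix}
\section{Poisson Representation}
We index the process by $t=\alpha^{R_1}$ and drop the superscript $\alpha$. A node at location $\theta$ arrives at time $\|\theta\|_\infty^{R_1}$. This map sends Lebesgue measure on $\mathbb R_+^{R_1}$ to Lebesgue measure on $\mathbb R_+$. Let
\[
M_{k,r}=W_{k,r}([0,\alpha]^{R_1}),\qquad S_{k,r}=\prod\nolimits_{l\ne k}M_{l,r},\qquad S_k=(S_{k,1},\ldots,S_{k,R}),\qquad\Lambda_k=t\,\psi(S_k).
\]
The letter $C$ denotes constants that do not depend on $t$.

We use the marking and mapping theorems and Campbell's formulas for Poisson processes \citep{LP}. A subordinator with finite variance satisfies the central limit theorem (CLT) and the Hartman--Wintner law of the iterated logarithm (LIL), since both extend from integer times by monotonicity. For $Z\sim\mathrm{Poisson}(\mu)$ and $\lambda,\xi\ge0$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
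\PP(Z\ge j)\le\exp(\mu e^\lambda-\lambda j),\qquad\PP(Z\le y)\le\exp\big(\xi y-\mu(1-e^{-\xi})\big).
\end{equation}
In particular, $\PP(Z\ge j)\le e^{-j}$ if $j\ge e^2\mu$.

\begin{lem}\label{lem:rep}
In each mode, the arrival times and weight vectors form a Poisson process with intensity $dt\,\nu(dv)$, where $\nu$ satisfies \eqref{eq:psi}. Moreover, $\int v_r\,d\nu=1$, and $\int(e^{\lambda_0|v|}-1)\,d\nu<\infty$ for some $\lambda_0>0$.
\end{lem}
\begin{proof}
The atoms of a $\Gamma$P with Lebesgue base measure form a Poisson process with intensity $dt\,w^{-1}e^{-w}dw$, and $\int(1-e^{-xw})w^{-1}e^{-w}dw=g(x)$ for $x>-1$. For $h=1$, we superpose $R$ such processes, one on each coordinate axis.

Let $h\ge2$. A $\Gamma$P with an atomic base measure replaces each weight $w$, independently, by a Gamma variable with Laplace transform $e^{-wg(x)}$. Hence the vectors $v$ are independent marks of the top-level atoms. Given the top-level weight $w$,
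\[
\EE[e^{-s\cdot v}\mid w]=\exp\Big(-w\,g_{h-2}\big(\textstyle\sum_r g(s_r)\big)\Big).
\]
Integrating over $w$ gives \eqref{eq:psi}. In both cases, the calculation remains valid at $s=-\lambda_0\one$ for small $\lambda_0>0$. Differentiating at $s=0$ gives the means.
\end{proof}

Since $0<f(v)\le|v|$, the lemma shows that $0<c,\sigma<\infty$. We record some consequences of \eqref{eq:psi}. For $u,x>0$, the bound $\min(y,1)\le2(1-e^{-y})$ and Markov's inequality give
\begin{equation}\label{eq:trunc}
\int\min(|v|/u,1)\,d\nu\le2\psi(\one/u)\le2Rg(1/u),\qquad\nu(|v|>u)\le\frac{\psi(x\one/u)}{1-e^{-x}}.
\end{equation}
Each $g_i$ is $1$-Lipschitz, and $|g(x)-g(x')|\le|\log(x/x')|$. Therefore
\begin{equation}\label{eq:lip}
|\psi(s)-\psi(s')|\le\sum\nolimits_r|\log(s_r/s_r')|.
\end{equation}
Finally, with $\bar s=\max_rs_r$, we have $g_h(\bar s)\le\psi(s)\le g_{h-1}(Rg(\bar s))$. Thus, as $x\to\infty$,
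\begin{equation}\label{eq:slow}
\psi(s)\sim g_h(x)\quad\text{if }h\ge2\text{ and }\log\bar s\asymp\log x,\ \text{ or if }h=R=1\text{ and }\log\bar s\sim\log x.
\end{equation}

\begin{lem}\label{lem:nodes}
Given all the nodes of the other modes, $(D_k(t))_{t\ge0}$ has the law of $(\Pi(\Lambda_k(t)))_{t\ge0}$, where $\Pi$ is a unit-rate Poisson counting process.
\end{lem}
\begin{proof}
Different nodes of mode $k$ belong to disjoint sets of entries. Under the conditioning, the times at which they become active are therefore independent marks, and these times form a Poisson process. A node with weight $v$ that has arrived by time $t$ is active at that time with probability $1-e^{-v\cdot S_k(t)}$. Hence the mean number of activation times in $[0,t]$ is $t\psi(S_k(t))$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}
Write $\omega_t=\sqrt{(\log\log t)/t}$. We estimate the node counts in the first step and the entry count in the second.

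\medskip
\noindent\textbf{Step 1.} Each $M_{k,r}(t)$ is a subordinator with mean $t$ and finite variance. By \eqref{eq:lip}, $\Lambda_k-t\ell$ is $O_\PP(\sqrt t)$, and is $O(t\omega_t)$ a.s. By Lemma~\ref{lem:nodes}, Chebyshev's inequality and the LIL for $\Pi$, the difference $D_k-\Lambda_k$ is $O_\PP(\sqrt{t\ell})$, and is $O(t\omega_t\sqrt\ell)$ a.s. Since $\ell\to\infty$,
\begin{equation}\label{eq:D}
\frac{D_k}{t\ell}=1+o_\PP(t^{-1/2}),\qquad\frac{D_k}{t\ell}=1+o(\omega_t)\quad a.s.
\end{equation}
\textit{Thus the node counts set the rate but do not contribute to the leading fluctuations.}

\medskip
\noindent\textbf{Step 2.} Let $\eta_k$ be the point process of the weights that have arrived in mode $k$ by time $t$. Given the nodes, $N$ is a sum of independent Bernoulli variables with mean $U=\int p\,d(\eta_1\otimes\cdots\otimes\eta_K)$. Hence $\EE(N-U)^2\le\EE U=ct^K$. Substituting $\eta_k=t\nu+(\eta_k-t\nu)$, we obtain
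\[
U=ct^K+\sum_{\emptyset\ne\mathcal I\subseteq\{1,\ldots,K\}}t^{K-|\mathcal I|}\int p_{\mathcal I}\,d\bigotimes_{k\in\mathcal I}(\eta_k-t\nu),
\]
where $p_{\mathcal I}$ is $p$ with the arguments outside $\mathcal I$ integrated against $\nu$. Since $0\le p_{\mathcal I}\le\prod_{k\in\mathcal I}|v^k|$, each kernel is integrable and square integrable. Campbell's variance formula, applied to one independent mode at a time, shows that the term indexed by $\mathcal I$ has second moment $t^{2K-|\mathcal I|}\int p_{\mathcal I}^2\,d\nu^{\otimes|\mathcal I|}$.

Let $X_t=\sum_k\int f\,d\eta_k$. This is a subordinator with mean $Kct$ and variance $\sigma^2t$. Put $\Phi_t=ct^K+t^{K-1}(X_t-Kct)$. Since $K\le 2K-2$, we have shown that $\EE(N-\Phi_t)^2=O(t^{2K-2})$.

Take $t_i=i^{3/2}$. Then $\PP(|N(t_i)-\Phi_{t_i}|>t_i^{K-5/8})=O(i^{-9/8})$. Also $t_{i+1}-t_i=O(t_i^{1/3})$, so Lemma~\ref{lem:rep} and $f(v)\le|v|$ give
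\[
\PP\big(X_{t_{i+1}}-X_{t_i}>t_i^{3/8}\big)\le\exp\big(Ct_i^{1/3}-\lambda_0t_i^{3/8}\big).
\]
Both bounds are summable. By the Borel--Cantelli lemma, almost surely $N(t_i)-\Phi_{t_i}$ and the oscillation of $\Phi$ on $[t_i,t_{i+1}]$ are both $O(t_i^{K-5/8})$. Since $N$ is nondecreasing,
\begin{equation}\label{eq:N}
\frac N{t^K}=c+\frac{X_t-Kct}t+O(t^{-5/8})\quad a.s.
\end{equation}

Finally, $\ell^K\rho=(N/t^K)\prod_k(t\ell/D_k)$. By \eqref{eq:D} and \eqref{eq:N}, the difference between $\ell^K\rho-c$ and $(X_t-Kct)/t$ is $o_\PP(t^{-1/2})$, and is $o(\omega_t)$ a.s. The CLT and the LIL for $X$ complete the proof.\qed

\section{Proof of Theorem \ref{thm:tail}}
\subsection{Two Lemmas}
The first lemma gives the cost of emptying a mode. Let $p_0=\PP(N=0)=\EE e^{-\Lambda_k}$.

\begin{lem}\label{lem:empty}
As $t\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $\PP(\rho=1)\ge\exp(-t\ell-o(t))$.
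\item[(ii)] $p_0\le\exp(-(1-o(1))t\ell)$. If $h\ge2$, then $p_0\le\exp(-t\ell+o(t))$.
\item[(iii)] $\PP(D_k\le zt\ell)\le z^{-zt\ell}p_0^{1-z}$ for all $z\in(0,1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $T$ has exactly one point, then $\rho=1$. Given the other modes, the total rate $\sum_rM_{1,r}S_{1,r}$ has Laplace transform $x\mapsto e^{-t\psi(xS_1)}$. Differentiating at $x=1$, we find that the conditional probability of exactly one point is
\[
t\,g_{h-1}'\Big(\sum\nolimits_r g(S_{1,r})\Big)\sum\nolimits_r\frac{S_{1,r}}{1+S_{1,r}}\cdot e^{-t\psi(S_1)}.
\]
With probability tending to one, $|M_{l,r}-t|\le t^{2/3}$ for all $l\ne1$ and all $r$. On this event, $\psi(S_1)=\ell+o(1)$ by \eqref{eq:lip}. The factor before the exponential exceeds one for large $t$, because $g_{h-1}'(y)\ge(1+y)^{-(h-1)}$.

(ii) Let $a_k=L_k^{(h-1)}([0,\alpha]^{R_1})$ and $a=\min_ka_k$. Then $\EE e^{-xa_k}=e^{-tg_{h-1}(x)}$. Given $a_1,\ldots,a_K$, the $M_{k,r}$ are independent Gamma variables with shapes $a_k$. Hence $p_0=\EE\phi^R$, where
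\[
\phi=\EE\Big[\exp\Big(-\prod\nolimits_kM_{k,1}\Big)\Bigm|a_1,\ldots,a_K\Big].
\]
Fix $\delta\in(0,1/4)$. Put $y=Rg(t^{K-1})$, so that $\ell=g_{h-1}(y)$. Suppose that $a\ge t^{1-\delta}$, and let $q=\lfloor(1-\delta)a\rfloor$. We have
\[
e^{-x}\le\frac{q!}{x^q}\le\Big(\frac ax\Big)^q,\qquad\EE[M_{k,1}^{-q}\mid a_k]=\prod_{i=1}^q\frac1{a_k-i}\le(\delta a)^{-q}.
\]
Therefore $\phi\le(\delta^Ka^{K-1})^{-q}$. Since $(1-\delta)^2>1-2\delta$, this gives $\phi^R\le e^{-(1-2\delta)ya}$ for large $t$, uniformly in $a\ge t^{1-\delta}$. If $a<t^{1-\delta}$, we use $\phi\le1$. In both cases,
\[
\phi^R\le e^{yt^{1-\delta}}\sum\nolimits_ke^{-(1-2\delta)ya_k},\qquad\text{so}\qquad p_0\le\exp\big(o(t)-t\,g_{h-1}((1-2\delta)y)\big).
\]
By concavity, $g_{h-1}((1-2\delta)y)\ge(1-2\delta)\ell$. If $h\ge2$, it is also at least $\ell+\log(1-2\delta)$. Now let $\delta\downarrow0$.

(iii) By Lemma~\ref{lem:nodes} and Jensen's inequality, $\EE z^{D_k}=\EE e^{-(1-z)\Lambda_k}\le p_0^{1-z}$. Markov's inequality gives the claim.
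\end{proof}

The second lemma shows that no unequal treatment of the modes improves on the two mechanisms in $J$.

\begin{lem}\label{lem:ineq}
If $\xi_1,\ldots,\xi_K\in(0,\infty]$ and $\prod_k\xi_k\ge\gamma^K$ with $\gamma>0$, then $\sum_k(1-e^{-\xi_k})\ge J(\gamma)$.
\end{lem}
\begin{proof}
We may assume that the sum is less than one, so that all $\xi_k$ are finite. For $a>0$ and $y\ge0$, let $G(y)=2-\exp(-ae^y)-\exp(-ae^{-y})$. The derivative $G'(y)$ has the sign of $y-a\sinh y$, which is concave, vanishes at zero and tends to $-\infty$. Hence $G$ increases on a possibly degenerate interval $[0,y_0]$, and then decreases to $1$. Consequently, if $G(y)<1$, then $G(y')\le G(y)$ for $0\le y'\le y$.

It follows that moving two of the $\xi_k$ closer together, with their product fixed, does not increase the sum. Let $\bar\xi$ be the geometric mean. If $\xi_i<\bar\xi<\xi_j$, we replace this pair by $(\bar\xi,\xi_i\xi_j/\bar\xi)$. After at most $K-1$ such moves, all coordinates equal $\bar\xi\ge\gamma$. The original sum is thus at least $K(1-e^{-\gamma})$.
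\end{proof}

\subsection{Upper Bound in Part (a)}\label{sec:upper}
Put $m=\eps^{1/K}\ell$ and $I=t\ell J(\gamma)$. Then $m\to\infty$, $m\le\ell=O(\log t)$ and $\gamma\ell=m\log m$. Since $\min(1,\gamma)\le J(\gamma)\le K\gamma$, for large $t$ we have
\begin{equation}\label{eq:speed}
tm\le I\le Ktm\log m.
\end{equation}
Call an event \emph{negligible} if its probability is at most $e^{-tm^2/C}$ for large $t$. By \eqref{eq:speed}, such events can be discarded.

\medskip
\noindent\textbf{Step 1.} Let $\mathcal C=\{\min_kD_k\le t\ell/m^3\}$. Lemma~\ref{lem:empty}(ii) and (iii), with $z=m^{-3}$, give
\begin{equation}\label{eq:collapse}
\PP(\mathcal C)\le\exp(-(1-o(1))t\ell)\le\exp(-(1-o(1))I).
\end{equation}

\noindent\textbf{Step 2.} Set $u=m^{-4K-2}$ and $n_0=t^Km^{-2K-1}$. Note that $n_0\ge tm^2$ for large $t$. Call a node \emph{heavy} if $|v|>u$, and \emph{light} otherwise. Let $B_k$ be the number of heavy nodes in mode $k$, active or not. The $B_k$ are independent Poisson variables with mean $tb$, where $b=\nu(|v|>u)=O(\log m)$ by \eqref{eq:trunc}. Consider the entries all of whose nodes are heavy. Let $A^\circ$ be their total rate and $N^\circ$ the number that are present. We claim that the following hold outside a negligible event.
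\begin{enumerate}
\item[(E1)] In each mode, the sum of $|v|$ over all nodes is at most $tm^2$.
\item[(E2)] In each mode, the sum of $|v|$ over the light nodes is at most $utm^2$.
\item[(E3)] $N-N^\circ<n_0$.
\item[(E4)] Either $N^\circ<n_0$ or $A^\circ\ge e^{-2}n_0$.
\end{enumerate}
By Lemma~\ref{lem:rep}, (E1) fails with probability at most $K\exp(Ct-\lambda_0tm^2)$. For (E2), we apply Markov's inequality to
\[
\EE\exp\Big(\sum_{\text{light}}|v|/u\Big)=\exp\Big(t\int_{|v|\le u}(e^{|v|/u}-1)\,d\nu\Big)\le e^{Ct\log m},
\]
where we used $e^x-1\le2x$ on $[0,1]$ and \eqref{eq:trunc}. Under (E1) and (E2), the entries containing a light node have total rate at most $Ku(tm^2)^K=Kn_0/m$. Given such nodes, (E3) fails with probability at most $e^{-n_0}$ by \eqref{eq:chernoff}. The same conditional bound applies to (E4). This proves the claim.

Let $\mathcal E$ be the event that $\rho\ge\eps$, that $\mathcal C$ fails, and that (E1)--(E4) hold. On $\mathcal E$, we have $\eps\prod_kD_k\ge t^Km^{-2K}=mn_0$. Hence (E3) gives
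\begin{equation}\label{eq:core}
N^\circ\ge(1-1/m)\,\eps\prod\nolimits_kD_k\ge n_0.
\end{equation}
\textit{Thus, unless a mode is nearly empty, an unusually dense tensor has almost all its entries among the heavy nodes.}

\medskip
\noindent\textbf{Step 3.} Define $S_k^\circ$ in the same way as $S_k$, using only heavy nodes. Under (E1), $A^\circ\le tm^2\max_rS^\circ_{k,r}$. By \eqref{eq:core} and (E4), $\mathcal E$ is contained in
\[
\mathcal G=\Big\{\max\nolimits_rS_{k,r}^\circ\ge e^{-2}t^{K-1}m^{-2K-3}\text{ for all }k\Big\}.
\]
The event $\mathcal G$ depends only on the heavy nodes.

Let $Y_k\le D_k$ count the light nodes of mode $k$ that belong to a present entry whose other nodes are all heavy. Condition on the heavy nodes of all modes. Then $Y_k$ depends only on the light nodes of mode $k$ and on the entries whose unique light node lies in mode $k$. For different $k$, these collections are disjoint. By the marking theorem, $Y_1,\ldots,Y_K$ are conditionally independent Poisson variables with means
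\[
t\int_{|v|\le u}(1-e^{-v\cdot S_k^\circ})\,d\nu\ge t\big(\psi(S_k^\circ)-b\big).
\]
By \eqref{eq:slow}, the monotonicity of $\psi$ and $b=O(\log\ell)$, there is a deterministic $\ell'=(1-o(1))\ell$ such that all these means are at least $t\ell'$ on $\mathcal G$.

\medskip
\noindent\textbf{Step 4.} On $\mathcal E$, we have $1\le B_k\le tm^2/u\le t^2$ and $N^\circ\le\prod_kB_k$. Also $\eps\ge\ell^{-K}$, so \eqref{eq:core} implies $D_k\le t^{2K+1}$. Hence, on $\mathcal E$, the vector $(B_k,Y_k)_k$ takes one of $e^{O(\log t)}$ values $(j_k,y_k)_k$. Each of them satisfies
\begin{equation}\label{eq:constraint}
j_k\ge1,\qquad\prod\nolimits_kj_k\ge(1-1/m)\,\eps\prod\nolimits_ky_k.
\end{equation}
Fix one such value. Let $\lambda=\log(m/\log^2m)$ and $\xi_k=\lambda j_k/y_k$, with $\xi_k=\infty$ if $y_k=0$. Apply the second bound in \eqref{eq:chernoff} to each $Y_k$, conditionally on the heavy nodes, and the first bound to each $B_k$. When $y_k>0$, the terms $\xi_ky_k$ and $-\lambda j_k$ cancel. When $y_k=0$, we use the bound $e^{-t\ell'}$ directly. We obtain
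\begin{equation}\label{eq:point}
\PP\big(\mathcal G,\ B_k=j_k\text{ and }Y_k=y_k\text{ for all }k\big)\le\exp\Big(Ktbe^\lambda-t\ell'\sum\nolimits_k(1-e^{-\xi_k})\Big).
\end{equation}
Here $tbe^\lambda=O(tm/\log m)=o(I)$ by \eqref{eq:speed}. By \eqref{eq:constraint}, the geometric mean of the $\xi_k$ is at least $\lambda((1-1/m)\eps)^{1/K}=(1-o(1))\gamma$. The function $J$ is concave and $J(0)=0$, so Lemma~\ref{lem:ineq} bounds the sum in \eqref{eq:point} below by $(1-o(1))J(\gamma)$, uniformly in $(j_k,y_k)_k$. Summing over the values gives $\PP(\mathcal E)\le e^{-(1-o(1))I}$. Together with \eqref{eq:collapse}, this proves the upper bound.

\subsection{Lower Bound in Part (a)}
Lemma~\ref{lem:empty}(i) gives $\PP(\rho\ge\eps)\ge e^{-(1+o(1))t\ell}$, and $J(\gamma)=1$ for $\gamma\ge\log2$. Passing to subsequences, it therefore suffices to assume $\gamma\le\log2$ and prove
\begin{equation}\label{eq:lower}
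-\log\PP(\rho\ge\eps)\le(1+o(1))Kt\ell(1-x),\qquad x=e^{-\gamma}\in[1/2,1).
\end{equation}
In this range $m\log m\le\ell$, so $m=o(\ell)$. We use a standard change of measure.

\medskip
\noindent\textbf{Step 1.} Fix $\delta\in(0,1)$, and choose $V\ge1$ with $(1+\delta)^K(1-e^{-V})>1$. Now put $u=t^{1-K}\ell^{-K}$ and
\[
Q=\{v:v_1>V,\ |v|<V+1\},\qquad F=\{v:u<|v|\le1\}.
\]
Since Gamma densities are positive, $0<\nu(Q)<\infty$. By \eqref{eq:trunc} and \eqref{eq:slow},
\[
\nu(F)\le\frac{\psi(\ell\one/u)}{1-e^{-\ell}}=(1+o(1))\ell,\qquad\int_{|v|\le u}|v|\,d\nu=O(u\ell).
\]
Define $\chi=(1+\delta)xm/\nu(Q)$ on $Q$, $\chi=x$ on $F$, and $\chi=1$ elsewhere. Let $\widetilde\PP$ be the law under which the weights of each mode have intensity $t\chi\,d\nu$ and the entries are generated by the same rule as before. Its relative entropy with respect to $\PP$ is
\begin{align*}
\mathrm{KL}&=Kt\int(\chi\log\chi-\chi+1)\,d\nu\\
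&\le(1+o(1))Kt\big[\ell(1-x-x\gamma)+(1+\delta)xm\log m\big]\le(1+\delta+o(1))Kt\ell(1-x).
\end{align*}
The last step uses $m\log m=\gamma\ell$ and $x\gamma\le1-x$.

\medskip
\noindent\textbf{Step 2.} Under $\widetilde\PP$, each $M_{k,r}$ has mean and variance $O(tm)$. All these masses are therefore at most $Ctm$ with probability tending to one. As in Lemma~\ref{lem:nodes}, $D_k$ is Poisson given the other modes. When their masses are at most $Ctm$, its conditional mean is at most
\[
t\Big[x\nu(F)+2m+\nu(|v|>1)+(Ctm)^{K-1}\int_{|v|\le u}|v|\,d\nu\Big]\le(1+o(1))xt\ell.
\]
Hence $D_k\le(1+o(1))xt\ell$ in probability. Each mode has $(1+\delta+o(1))xmt$ nodes in $Q$, in probability. Given the nodes, the entries among these are present independently, each with probability at least $1-e^{-V}$. Consequently, in probability,
\[
\rho\ge\big((1+\delta)^K(1-e^{-V})-o(1)\big)(m/\ell)^K.
\]
Since $(m/\ell)^K=\eps$, we have $\widetilde\PP(\rho\ge\eps)\to1$. The data-processing inequality gives
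\[
-\widetilde\PP(\rho\ge\eps)\log\PP(\rho\ge\eps)\le\mathrm{KL}+\log2.
\]
Letting $t\to\infty$ and then $\delta\downarrow0$ proves \eqref{eq:lower}.

\subsection{Proof of Part (b)}
We return to the notation of Section~\ref{sec:upper}. Now $m\asymp\ell$. Lemma~\ref{lem:empty}(iii) with $z=m^{-3}$, and the second bound in (ii), give $\PP(\mathcal C)\le e^{-t\ell+o(t)}$.

For every $k$, we have $N^\circ\le B_k\prod_{l\ne k}D_l$. Thus \eqref{eq:core} implies $B_k\ge\eps D_k/2\ge\eps Y_k/2$ on $\mathcal E$. In \eqref{eq:point}, we therefore need only the values with $\xi_k\ge\lambda\eps/2\to\infty$ for all $k$. This gives $\PP(\mathcal E)\le e^{-(K-o(1))t\ell}$. Negligible events have probability at most $e^{-t\ell^2/C}$, so
\[
\PP\big(\{\rho\ge\eps\}\setminus\mathcal C\big)\le e^{-(K-o(1))t\ell}.
\]
Since $K\ge2$, both assertions follow from these bounds and Lemma~\ref{lem:empty}(i).\qed

\section{Proof of Theorem \ref{thm:finite}}
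Put $\tau=n/t^K$, and restrict $A$ to $[0,\alpha]^{R_1}$ in every mode. By passing to subsequences, we may assume that $\tau\to\infty$ or that $\tau$ is bounded.

\medskip
\noindent\textbf{Step 1.} Almost surely, each $M_{k,r}(t)$ is nondecreasing, positive at $t=1$ and asymptotic to $t$. Hence, for each $\delta>0$, there is a $C$ such that $C^{-1}A\le t^K\widehat A\le CA$ for all $t\ge1$, with probability at least $1-\delta$.

Take initial segments of one sequence of draws from $\widehat A$, with Poisson lengths of means $n/2$ and $2n$. With probability tending to one, the first $n$ draws contain the former segment and are contained in the latter. By thinning and superposition, with probability at least $1-\delta-o(1)$, our sample contains a $\mathrm{PRM}(\tau A/(2C))$ and is contained in a $\mathrm{PRM}(2C\tau A)$. The entry and node counts are monotone under inclusion. It therefore suffices to estimate the counts $N'$ and $D_k'$ of a $\mathrm{PRM}(\kappa\tau A)$ for each fixed $\kappa>0$. As in Lemma~\ref{lem:nodes}, $D_k'$ is conditionally Poisson with mean $t\psi(\kappa\tau S_k)$.

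\medskip
\noindent\textbf{Step 2.} Suppose that $\tau\to\infty$. Then $\sqrt n\le n/t\le n$ eventually, and $\log(\tau S_{k,r})=\log(n/t)+O_\PP(1)$. By \eqref{eq:slow},
\[
D_k'=(1+o_\PP(1))\,t\,g_h(n).
\]
To bound $N'$ from above, take $u=\tau^{-2}$. By \eqref{eq:trunc} and \eqref{eq:slow}, $\nu(|v|>u)\le\psi(\tau^3\one)/(1-e^{-\tau})\sim g_h(\tau)$. The expected number of present entries containing a node with $|v|\le u$ is at most $K\kappa\tau t^K\int_{|v|\le u}|v|\,d\nu=o(t^K)$. Thus $N'\le(1+o_\PP(1))(tg_h(\tau))^K$.

To bound $N'$ from below, take $u=\tau^{-1/(2K)}$. We apply \eqref{eq:psi} with only the first coordinate of $s$ nonzero. As in \eqref{eq:trunc}, $\int_{v_1\le u}v_1\,d\nu\le2ug_h(1/u)$, and hence
\[
g_h(u^{-1/2})=\int(1-e^{-v_1/\sqrt u})\,d\nu\le\nu(v_1>u)+2\sqrt u\,g_h(1/u).
\]
Therefore $\nu(v_1>u)\ge(1-o(1))g_h(\tau)$. Given the nodes, each entry among those with $v_1>u$ is present with probability at least $1-e^{-\kappa\sqrt\tau}\to1$. We conclude that
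\[
N'=(1+o_\PP(1))(t\,g_h(\tau))^K.
\]
Neither asymptotic formula depends on $\kappa$, so Step 1 proves the claim in this case.

\medskip
\noindent\textbf{Step 3.} Suppose that $\tau$ is bounded. Then $t\to\infty$ and $g_h(\tau)/g_h(n)\to0$. With probability tending to one, the conditional mean of $D_k'$ is at least $d=t\,g_h(\kappa n/(2t))$. By concavity, $d\ge g_h(\kappa/2)\min(n,t)\to\infty$. The sample has at most $n$ distinct entries, so $\widehat\rho_n\le n(2/d)^K$ with probability at least $1-\delta-o(1)$. Along a subsequence with $n/t\to\infty$, this bound equals $2^K\tau/g_h(\kappa n/(2t))^K\to0$. Along one with $n/t$ bounded, it is $O(n^{1-K})$. Hence $\widehat\rho_n\to0$ in probability.

\medskip
Finally, let $h=2$. The limit formula shows that $\widehat\rho_n\to0$ in probability if and only if $\log(1+\tau)\le(\log n)^{o(1)}$. Since $\log n=K\log t+\log\tau$, this condition forces $\log n=O(\log t)$. It therefore implies $t\to\infty$ and $\tau\le\exp((\log t)^{o(1)})$. The converse holds because $t\le n$ whenever $\tau\ge1$.\qed

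\end{document}
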